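\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{Which generators admit phaseless sampling in shift-invariant spaces: a classification and a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Sun showed that phaseless sampling (PLS) fails in the shift-invariant space generated by a linear-phase modulation of a real function, and they gave a sufficient condition for it to succeed. We ask for a necessary and sufficient condition, among compactly supported generators that are locally linearly independent and analytic between the integers. The answer has two parts.

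For typical causal signals, provided they are nonseparable, linear phase (up to a periodic unimodular factor) is the only obstruction. For every other generator, three random samples per unit interval determine such a signal with probability $1$.

For the class of all nonseparable causal signals, no such test exists. The sets of parameters at which an affine family of spline generators admits PLS are exactly the $G_\delta$ sets, even when the support and the degree are fixed. For rational families they are exactly the effective $G_\delta$ sets. Thus PLS can hold along a line of generators precisely at the transcendental parameters, and whether a given rational spline admits PLS is undecidable. Every $G_\delta$ set also arises for real generators sampled on a uniform grid.
\end{abstract}

\begin{IEEEkeywords}
Random phaseless sampling, complex-generated shift-invariant space, causal signals, linear phase, universality, switched linear systems.
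\end{IEEEkeywords}

\section{Introduction}

In phase retrieval one wants to recover a signal, up to a constant of modulus one, from the moduli of linear measurements. If the measurements are point values, the problem is called \emph{phaseless sampling} (PLS). We study PLS in the shift-invariant space (SIS)
\[
V(\phi)=\Big\{f_c:=\sum_{k\in\Z}c_k\phi(\cdot-k):\ c\in\ell^2(\Z)\Big\}
\]
of a compactly supported generator $\phi:\R\to\C$.

The signal $f_c$ is \emph{causal} if $c_0\ne0$ and $c_k=0$ for $k<0$. A nonzero signal is \emph{separable} if it is the sum of two nonzero signals $f_1,f_2\in V(\phi)$ with $f_1f_2\equiv0$. A separable signal cannot be recovered, because $|f_1+f_2|=|f_1-f_2|$. Our subject is the set of generators for which this is the only difficulty.

\subsection{Related work}

For real generators and real signals, Chen, Cheng, Sun and Wang \cite{CCSW} proved that $|f|$ determines $\pm f$ exactly when $f$ is nonseparable. Cheng, Jiang and Sun \cite{CJS} described nonseparability by a graph and showed that a periodic set of samples suffices. Sampling sets for real B-spline spaces were studied by W.~Sun \cite{Sun}.

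For complex signals and a real generator, conjugation is a further ambiguity. This setting is treated in \cite{CCS,CW,Gro,CWX}. The recovery of almost every vector in a finite-dimensional space is studied in \cite{HRWX,Xu}.

The closest work is that of Li and Sun \cite{LS} on complex generators. Their \emph{generalized Haar condition} (GHC) concerns a generator supported on $[0,s]$. It requires every nontrivial real combination of $|\phi|^2$ and of the real and imaginary parts of $\bar\phi\,\phi(\cdot+k)$, $1\le k<s$, to be nonzero almost everywhere on $(0,1)$. Under GHC, each nonseparable causal signal is determined with probability $1$ by three random samples per unit interval \cite[Theorem II.5]{LS}. On the other hand, PLS fails for $\phi=e^{\ii\alpha\cdot}\varphi$ with $\varphi$ real \cite[Theorem I.1]{LS}. To our knowledge, no necessary and sufficient condition has been given.

\subsection{Motivation}

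\subsubsection{The gap between linear phase and GHC}
Many generators are covered by neither result of \cite{LS}. We examine this gap in the following class. Let $\phi$ be bounded and supported on $[0,s]$, where $s\ge2$ is an integer. Its \emph{pieces} and its \emph{pattern} are
\[
\psi_j(x)=\phi(x+s-1-j)\quad(0<x<1,\ 0\le j<s),\qquad S=\{j:\psi_j\not\equiv0\}.
\]
Values at the integers are disregarded.

\begin{definition}
The generator $\phi$ is \emph{regular} if $0,s-1\in S$ and the pieces $\psi_j$, $j\in S$, are real-analytic and linearly independent over $\C$. It has \emph{linear phase} if $\phi(x)=e^{\ii\alpha x}u(x)\varphi(x)$ almost everywhere, where $\alpha\in\R$, $u$ is unimodular and $1$-periodic, and $\varphi$ is real-valued.
\end{definition}

The factor $u$ has no effect on the modulus of any signal, so it must be allowed in a classification.

\subsubsection{Two forms of the question}
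One may want to recover typical signals, or all nonseparable signals. Unless stated otherwise, ``determined'' means determined among causal signals, up to a unimodular constant.

For a conjugation-invariant field $\LL\subset\C$ and a set $E\subset\C$, let $\LL\langle E\rangle$ be the algebraic closure in $\C$ of $\LL(E\cup\bar E)$. Put
\[
\K=\mathbb Q\langle\psi_j(x):\ j\in S,\ x\in\mathbb Q\cap(0,1)\rangle .
\]

\begin{definition}
Let $\phi$ be regular. A causal signal $f_c$ is \emph{typical} if $c_0,\bar c_0,c_1,\bar c_1,\ldots$ are algebraically independent over $\K$. We call $\phi$ a \emph{PLS-generator} if every nonseparable causal $f\in V(\phi)$ is determined by $|f|$.
\end{definition}

The field $\K$ is countable. Hence a random causal signal is typical with probability $1$ whenever each vector $(c_0,\ldots,c_n)$ has a density. Random sampling with \emph{sampling density} (SD) $\nu$ means that $\nu$ points are drawn uniformly from each interval $(n,n+1)$, $n\ge0$, all independently.

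\subsection{Examples of regular generators}

The B-splines of order at least two are regular, and so are the complex chirps tested in \cite{LS}. For an example in the gap, multiply the quadratic B-spline by $\ii$ on $(2,3)$. The result is regular and does not have linear phase. It violates GHC because $\bar\phi\,\phi(\cdot+1)$ is real on $(0,1)$.

\subsection{Contributions}

(i) We classify the generators for typical signals. These signals are nonseparable exactly when $\gcd S=1$. In that case Theorem \ref{thm:typ} states that they can be recovered if and only if $\phi$ does not have linear phase, and that random SD $3$ is then sufficient.

(ii) We determine what the set of PLS-generators can look like. By Theorem \ref{thm:univ}, its traces on affine families of regular splines are exactly the $G_\delta$ sets. On rational families they are exactly the effective $G_\delta$ sets.

(iii) Theorem \ref{thm:real} realizes every $G_\delta$ set for real generators sampled on a uniform grid.

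\subsection{Highlights}

\subsubsection{GHC is not needed for typical signals}
Result (i) is a converse to \cite[Theorem I.1]{LS}. It keeps the sampling density of \cite{LS} and replaces GHC by a condition that is also necessary.

\subsubsection{GHC cannot be completed to a finite test}
For splines, GHC is a rank condition. Any finite combination of rank conditions and polynomial inequalities defines a semialgebraic set of parameters, as does phase retrievability of a finite frame. Result (ii) excludes all such criteria, and all algorithms as well. This happens with one variable, one generator, and $|f|$ known on the whole line. The corresponding real problem needs no condition on the generator at all \cite{CCSW}.

\subsection{Organization}

Section \ref{sec:typ} treats typical signals. Section \ref{sec:all} proves the universality theorem by encoding switched linear systems in generators. Section \ref{sec:real} adapts the encoding to real generators, and Section \ref{sec:con} concludes. Two lemmas on switched systems are proved in the Appendix.

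\section{Random PLS of typical causal signals in complex-generated SISs}\label{sec:typ}

\subsection{Preliminary on regular generators}

Let $\phi$ be regular. We call the indices of a coefficient sequence \emph{sites}, and we call $n+S$ the $n$th \emph{window}. Write $c[n]=(c_{n+j})_{j\in S}$, and $F_y=\sum_{j\in S}y_j\psi_j$ for $y\in\C^S$. Then
\[
f_c(n+s-1+x)=F_{c[n]}(x),\qquad 0<x<1 .
\]
For a complex $S\times S$ matrix $Q$ put $T(Q)=\sum_{i,j}Q_{ij}\psi_i\bar\psi_j$, so that $|F_y|^2=T(yy^*)$. The kernel of $T$ is cut out by evaluations at rational points. It is therefore defined over $\K$.

Two sites are \emph{adjacent} if they lie in a common window. The next proposition adapts arguments of \cite{CJS}.

\begin{proposition}\label{prop:basic}
(i) A nonzero signal $f_c$ is nonseparable if and only if the support of $c$ is connected.

(ii) With probability $1$, any two causal signals with the same phaseless random samples of SD $s^2$ have the same modulus.
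\end{proposition}

\begin{pf}
(i) Splitting a disconnected support separates $f_c$. Conversely, let $f_c=f_a+f_b$ with $f_af_b\equiv0$ and $a,b\ne0$. Analyticity and linear independence give $a[n]=0$ or $b[n]=0$ for each $n$. So no window meets the supports of both $a$ and $b$, and the support of $c$ is disconnected.

(ii) The range of $T$ consists of analytic functions and has dimension at most $s^2$. Consider the subspace vanishing at the points drawn so far. As long as it is nonzero, the next point lowers its dimension with probability $1$.
\end{pf}

By (ii), $\phi$ is a PLS-generator exactly when random PLS of all nonseparable causal signals succeeds at some finite SD.

If $\gcd S>1$, then typical signals are separable by (i). If $\gcd S=1$, then they are nonseparable, because
\begin{equation}\label{eq:conn}
\text{every interval of at least $2s$ integers is connected by the steps $\pm j$, $j\in S$.}
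\end{equation}
Indeed, the steps $\pm(s-1)$ connect each residue class modulo $s-1$. A step $j$ from the first member of a class stays in the interval, and these steps generate all residues.

Finally, $\phi$ has linear phase if and only if, for some $\alpha\in\R$,
\begin{equation}\label{eq:lin}
e^{\ii\alpha j}\psi_j\bar\psi_0\ \text{ is real-valued for every } j\in S .
\end{equation}
Necessity is immediate. For sufficiency take $u(x)=e^{-\ii\alpha(x+s-1)}\psi_0(x)/|\psi_0(x)|$ on $(0,1)$.

\subsection{Linear phase is the only obstruction}

Our first main theorem is the following.

\begin{theorem}\label{thm:typ}
Let $\phi$ be regular with $\gcd S=1$. The following are equivalent.

(i) $\phi$ does not have linear phase.

(ii) Some typical causal signal $f$ is determined by $|f|$.

(iii) Each typical causal signal is determined, with probability $1$, by its phaseless random samples of SD $3$.
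\end{theorem}

\begin{pf}
See Section \ref{sec:pftyp}.
\end{pf}

\subsection{Some lemmas for proving Theorem \ref{thm:typ}}

Throughout this subsection $f_c$ is typical. Given another sequence $c'$, we call the window $n$ \emph{exact} if $|F_{c'[n]}|\equiv|F_{c[n]}|$. The use of algebraically independent coordinates to compare two configurations is familiar from rigidity theory \cite{Con}.

\begin{lemma}\label{lem:fin}
If the window $n\ge0$ is exact, then $c'_k\ne0$ and $c'_k\bar c'_l\in\K\langle c[n]\rangle$ for all $k,l\in n+S$.
\end{lemma}

\begin{pf}
A product of nonzero analytic functions is nonzero, so $T$ does not vanish at any complex matrix of rank one. By homogeneity, $\|T(Q)\|\ge\epsilon\|Q\|$ on the closed cone of matrices of rank at most one, for some $\epsilon>0$. The fibres of $T$ in this cone are bounded complex affine varieties, so they are finite.

Put $Q=c[n]c[n]^*$ and $Q'=c'[n]c'[n]^*$. Their common fibre is defined over $\K(Q)$ and also over $\K(Q')$. Hence each of the two matrices is algebraic over the field generated by $\K$ and the other. This proves the second claim. It also shows that $Q'$ has transcendence degree $2\#S-1$ over $\K$, as $Q$ does. A zero entry in $c'[n]$ would make this degree at most $2\#S-3$.
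\end{pf}

The next lemma passes from samples to the full modulus.

\begin{lemma}\label{lem:exact}
With probability $1$ the following holds. If $f_{c'}$ and $f_c$ have the same phaseless random samples of SD $3$, then at most $2s-2$ of the windows $n\ge0$ are not exact.
\end{lemma}

\begin{pf}
Let $\Psi(x)=(\psi_j(x),\bar\psi_j(x))_{j\in S}$, and let $Y$ be the Zariski closure of the range of $\Psi$. It is irreducible by analyticity, and it is defined over $\K$. Put $\mu=\dim Y$.

For a field $\LL\supset\K$, the point $\Psi(x)$ has transcendence degree at most $\mu$ over $\LL$. Equality holds if and only if every polynomial over $\LL$ that vanishes at $\Psi(x)$ vanishes on $Y$. If $\LL$ is countable, this is true for all but countably many $x$. Put $\K_0=\K\langle c_0,c_1,\ldots\rangle$. With probability $1$, for every $N$, the values of $\Psi$ at the $3N$ sample points of the windows $0,\ldots,N-1$ have joint transcendence degree $3N\mu$ over $\K_0$. This event does not depend on $c'$, and we assume that it occurs.

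Suppose that $b$ of these $N$ windows are not exact. Let $\LL=\K_0\langle c'_0,\ldots,c'_{N+s-2}\rangle$, and adjoin the coefficients in order. By Lemma \ref{lem:fin}, the last coefficient of an exact window adds no transcendence. So $\LL$ has transcendence degree at most $2(s-1)+2b$ over $\K_0$.

In an inexact window, the equation $|f_c|^2=|f_{c'}|^2$ is a polynomial equation for $\Psi(x)$ over $\LL$ which does not hold on all of $Y$. Each of its three sample points thus has degree at most $\mu-1$ over $\LL$. Consequently
\[
3N\mu\le 2(s-1)+2b+3N\mu-3b ,
\]
that is, $b\le2s-2$.
\end{pf}

The following lemma is where linear phase enters.

\begin{lemma}\label{lem:rigid}
Suppose that $\gcd S=1$ and that $\phi$ does not have linear phase. If all windows $n\ge n_0\ge0$ are exact, then there is a unimodular $\theta$ with $c'_k=\theta c_k$ for all large $k$.
\end{lemma}

\begin{pf}
\emph{Step 1: each late window is rotated or reflected.} Normalize $c'_{n_0}>0$. Fix $n\ge n_0+2s$ and put
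\[
k=n+s-1,\quad y=c[n],\quad y'=c'[n],\quad \psi=\psi_{s-1},\quad \LL=\K\langle c_0,\ldots,c_{k-1}\rangle .
\]
The windows $n_0,\ldots,n-1$ cover the sites $n_0,\ldots,k-1$. By \eqref{eq:conn} they are connected through shared sites. Lemma \ref{lem:fin} therefore gives $c'_{n_0},\ldots,c'_{k-1}\in\LL$ and $c'_k\in\LL\langle c_k\rangle$.

The numbers $c_k,\bar c_k$ are algebraically independent over $\LL$. The partial derivatives with respect to them extend to derivations $\partial_1,\partial_2$ of $\LL\langle c_k\rangle$ that vanish on $\LL$. Put $\beta_i=\partial_ic'_k$ and $\gamma_i=\partial_i\bar c'_k$. We have $yy^*-y'y'^*\in\ker T$, and $\ker T$ is defined over $\K$. So the entrywise derivatives of this matrix also lie in $\ker T$. With $P=F_y/\psi$ and $R=F_{y'}/\psi$, these three relations read
\begin{equation}\label{eq:der}
P\bar P=R\bar R,\qquad \bar P=\beta_1\bar R+\gamma_1R,\qquad P=\beta_2\bar R+\gamma_2R .
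\end{equation}

Work on an interval where $\psi F_y$ has no zeros. Choose rational points $x_1,x_2$ in it at which the vectors $(\psi_j(x_i))_{j\in S}$ are linearly independent. Then $P(x_1),P(x_2)$ are independent $\K$-linear forms in $y$, so $P(x_1)\overline{P(x_2)}$ is not real. Hence $P/\bar P$ is not constant. By \eqref{eq:der}, neither is $R/\bar R$.

Multiplying the last two equations in \eqref{eq:der} and comparing with the first now gives
\[
\beta_1\beta_2=\gamma_1\gamma_2=0,\qquad \beta_1\gamma_2+\gamma_1\beta_2=1 .
\]
Thus $\beta_2=0$ or $\gamma_2=0$. By analyticity there is a unimodular $\theta_n$ such that
\[
y'=\theta_ny\qquad\text{or}\qquad \bar\psi F_{y'}=\theta_n\psi\overline{F_y}\ \text{ on }(0,1).
\]
Put $\varepsilon_n=0$ in the first case and $\varepsilon_n=1$ in the second.

If $\varepsilon_n=0$ for all large $n$, then $\theta_{n+j}=\theta_n$ for $j\in S$, and the lemma follows from \eqref{eq:conn}. So assume that $\varepsilon_n=1$ infinitely often. We shall derive \eqref{eq:lin}, which is a contradiction.

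\emph{Step 2: the reflection is diagonal.} Consider the vectors $b\in\C^S$ for which $\psi\sum_jb_j\bar\psi_j=\bar\psi F_a$ has a solution $a\in\C^S$. They form a subspace defined over $\K$. This subspace contains $\overline{c[n]}$ whenever $\varepsilon_n=1$, so it is all of $\C^S$. Hence $a=Jb$ for a matrix $J$ over $\K$, and $c'[n]=\theta_nJ\overline{c[n]}$ whenever $\varepsilon_n=1$.

For large $l$, each window containing $l$ therefore expresses $|c'_l|^2$ as a polynomial over $\K$ in the entries of $c$ and $\bar c$ in that window. These polynomials coincide by algebraic independence. The windows $l$ and $l-s+1$ share only the site $l$, so the polynomial involves only $c_l$ and $\bar c_l$. Applying this to the sites of a late reflected window shows that $J=\operatorname{diag}(\omega_j)$. In other words,
\begin{equation}\label{eq:omega}
\psi\bar\psi_j=\omega_j\bar\psi\psi_j,\qquad |\omega_j|=1\qquad(j\in S).
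\end{equation}
If $\#S=2$, this gives \eqref{eq:lin}.

\emph{Step 3: the phases $\omega_j$ are linear in $j$.} Let $\#S\ge3$. Put $t_k=c'_k/c_k$ and $z_k=\bar c_k/c_k$. The $z_k$ are algebraically independent over $\K$, and for large $n$
\[
t_{n+j}=\theta_n(\omega_jz_{n+j})^{\varepsilon_n},\qquad j\in S .
\]
For distinct nonzero $j,l\in S$, the windows $n$, $n+j$ and $n+l$ give
\[
1=\frac{t_{n+j}}{t_{n+l}}\cdot\frac{t_{n+j+l}}{t_{n+j}}\cdot\frac{t_{n+l}}{t_{n+j+l}}
=\Big(\frac{\omega_jz_{n+j}}{\omega_lz_{n+l}}\Big)^{\varepsilon_n}
\Big(\frac{\omega_lz_{n+j+l}}{\omega_0z_{n+j}}\Big)^{\varepsilon_{n+j}}
\Big(\frac{\omega_0z_{n+l}}{\omega_jz_{n+j+l}}\Big)^{\varepsilon_{n+l}} .
\]
Comparing exponents yields $\varepsilon_n=\varepsilon_{n+j}=\varepsilon_{n+l}$. By \eqref{eq:conn}, $\varepsilon_n=1$ for all large $n$.

Computing $t_{n+j}$ in the windows $n$ and $n+j$ now gives $\theta_{n+j}/\theta_n=\omega_j/\omega_0$. So, for large $n$, the sequence $\theta_{n+1}/\theta_n$ has every $j\in S$ as a period. By \eqref{eq:conn} it is a constant $e^{2\ii\alpha}$. Then $\omega_j=\omega_0e^{2\ii\alpha j}$, and \eqref{eq:omega} implies \eqref{eq:lin}.
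\end{pf}

\subsection{Proof of Theorem \ref{thm:typ}}\label{sec:pftyp}

Clearly (iii) implies (ii). If $\phi$ has linear phase, put $c'_k=e^{2\ii\alpha k}\bar c_k$, as in \cite[Theorem I.1]{LS}. Then $|f_{c'}|=|f_c|$. If $f_c$ is typical, the sequence $\bar c_k/c_k$ is not geometric, so $c'$ is not a multiple of $c$. Thus (ii) implies (i).

Assume (i). Let $f_c$ be typical, and let $f_{c'}$ be causal with the same samples. On the event of Lemma \ref{lem:exact}, Lemma \ref{lem:rigid} allows us to assume that $c'_k=c_k$ for all large $k$. We proceed backwards. Suppose that $n\ge0$ and $c'_k=c_k$ for $k>n$. At the three sample points of the window $n$,
\[
|h_n+c_n|=|h_n+c'_n|,\qquad h_n:=\sum_{j\in S\setminus\{0\}}c_{n+j}\psi_j/\psi_0 .
\]
If the range of $h_n$ is not contained in a line, then by analyticity its three sampled values are noncollinear with probability $1$. A point of the plane is determined by its distances to three noncollinear points, so $c'_n=c_n$.

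If $\#S\ge3$, choose rational $x_1,x_2,x_3$ with $\psi_0(x_i)\neq0$ at which the vectors $(\psi_j(x_i))_{j\in S}$ are independent. Then $h_n(x_2)-h_n(x_1)$ and $h_n(x_3)-h_n(x_1)$ are independent $\K$-linear forms in $c[n]$. Their ratio is not real, so the backward induction applies.

If $\#S=2$, then $S=\{0,1\}$. The induction applies unless the nonconstant function $\psi_1/\psi_0$ takes its values on a line. By (i) and \eqref{eq:lin}, that line misses the origin. Hence $\psi_0/\psi_1$ takes infinitely many values on a circle, and its range is not contained in a line. The samples in $(0,1)$ give $|c'_0|=|c_0|$. After normalizing $c'_0=c_0$, the same three-point argument runs forwards and gives $c'=c$. \hfill$\Box$

\section{PLS of all nonseparable causal signals in complex-generated SISs}\label{sec:all}

\subsection{The universality theorem}

A \emph{spline} will mean a compactly supported function that is polynomial between consecutive integers. A \emph{regular family} is a family
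\[
\phi_t=\phi^0+t_1\phi^1+\cdots+t_d\phi^d,\qquad t\in\R^d,
\]
of splines that are all regular with the same pattern. It is \emph{rational} if the $\phi^i$ have coefficients in $\mathbb Q(\ii)$. Its \emph{PLS-locus} is the set of $t$ for which $\phi_t$ is a PLS-generator.

Fix an effective enumeration $B_0,B_1,\ldots$ of the open balls in $\R^d$ with rational centre and radius. For $W\subset\N^2$ put
\begin{equation}\label{eq:GW}
O_{W,N}=\bigcup_{i:\,(N,i)\in W}B_i,\qquad G_W=\bigcap_{N\in\N}O_{W,N}.
\end{equation}
The sets $G_W$ are the $G_\delta$ subsets of $\R^d$. Those with $W$ computably enumerable are the \emph{effective} $G_\delta$ sets. Our second main theorem is a universality statement in the spirit of Mn\"ev's theorem on point configurations \cite{Mnev}.

\begin{theorem}\label{thm:univ}
Let $d\ge1$ and $\kappa\ge0$ be integers.

(i) The PLS-locus of a regular family is a $G_\delta$ set. It is effective if the family is rational.

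(ii) There is a single rational regular family $\phi_{t,\tau}$, $(t,\tau)\in\R^d\times\R$, of $C^\kappa$ splines with the following property. For every $G_\delta$ set $G\subset\R^d$ there is $\tau\in\R$ such that
\[
\phi_{t,\tau}\text{ is a PLS-generator}\iff t\in G .
\]
If $G$ is effective, then $\tau$ can be taken to be an integer. Moreover, for $t\in G$ every nonseparable signal, causal or not, is determined by its modulus within $V(\phi_{t,\tau})$.
\end{theorem}

\begin{pf}
See Section \ref{sec:pfuniv}.
\end{pf}

\begin{corollary}\label{cor:undec}
(i) There is a rational regular family $\phi^0+t\phi^1$ whose PLS-locus is the set of transcendental numbers.

(ii) There is a rational regular family such that, for $k\in\N$, the spline $\phi^0+k\phi^1$ is a PLS-generator if and only if the $k$th Turing machine halts on every input. In particular, no algorithm recognizes PLS-generators among rational regular splines, even for one fixed support and a fixed bound on the degree.
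\end{corollary}

\begin{pf}
Both sets are effective $G_\delta$ subsets of $\R$. For (i), intersect the sets $\{P\ne0\}$ over all nonzero $P\in\Z[t]$. For (ii), let the $N$th open set be the union of the intervals of radius $2^{-N-2}$ about those $k$ whose machine halts on input $N$.
\end{pf}

\subsection{From switched systems to generators}\label{sec:constr}

A \emph{switched system} $\Sigma$ on $\R^m$ is a list of pairs of real $m\times m_\sigma$ matrices $(N_\sigma,M_\sigma)$, $1\le\sigma\le q$, with $m_\sigma\ge1$ and $N_\sigma$ injective. A \emph{move} takes $N_\sigma u$ to $M_\sigma u$, for some $\sigma$ and $u\in\R^{m_\sigma}$. Thus $\Sigma$ is a finite set of linear maps, each defined on a subspace. A vector $\xi$ is \emph{stabilizable} if there is an infinite sequence of moves $\xi=w_1\to w_2\to\cdots$ with $\sum_k\|w_k\|^2<\infty$. Note that $0\to0$ is a move.

Fix $\Sigma$ and $0\ne\xi\in\R^m$. Add a starting symbol $\sigma=0$, with $m_0=1$, $N_0=0$ and $M_0=\xi$. Put $a_0=0$, and $a_\sigma=\sigma+1$ for $\sigma\ge1$. Set
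\[
r=m+\sum_{\sigma=0}^qm_\sigma,\qquad p=4r,\qquad s=5r+m,\qquad A=\{r,\ldots,2r-1\},
\]
\begin{equation}\label{eq:S}
S=\{0\}\cup A\cup\{p\}\cup\{p+r,\ldots,p+r+m-1\}.
\end{equation}
We write the entries of $y\in\C^S$, in increasing order of position, as
\[
y=(v;\ w,u_0,\ldots,u_q;\ v^+;\ w^+),\qquad v,v^+\in\C,\quad w,w^+\in\C^m,\quad u_\sigma\in\C^{m_\sigma}.
\]
The entries $(v^+,w^+)$ of the window $n$ are the entries $(v,w)$ of the window $n+p$. The blocks $w,w^+$ will carry consecutive states of $\Sigma$, and the ratio $v/v^+$ will select the move.

Define
\[
L=L(y)=\Big(w-\sum_{\sigma=0}^qN_\sigma u_\sigma,\ \ w^+-\sum_{\sigma=0}^qM_\sigma u_\sigma\Big)\in\C^{2m}.
\]
The map $y\mapsto(v,v^+,u_0,\ldots,u_q,L)$ is an invertible change of coordinates with a real matrix. For parameters $z\in\C$, $\rho_\sigma\in\R^{m_\sigma}$ and $\lambda\in\C^{2m}$, put
\begin{equation}\label{eq:Lambda}
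\Lambda(y)=v+zv^++\sum_{\sigma=0}^q(a_\sigma+z)\,\rho_\sigma^{\top}u_\sigma+\lambda^{\top}L(y).
\end{equation}
This has degree at most one in each of the real variables $\Re z,\Im z,\rho_{\sigma,i},\Re\lambda_i,\Im\lambda_i$. Replace these variables, in this order, by $x,x^3,x^9,\ldots$, and call the result $\Lambda_x(y)$. This Kronecker substitution is injective on polynomials of degree at most two in each variable. Define the pieces of $\phi_{\Sigma,\xi}$ by
\[
\sum_{j\in S}y_j\psi_j(x)=\big(x(1-x)\big)^{\kappa+1}\Lambda_x(y),\qquad \psi_j=0\ \text{ for } j\notin S .
\]

If $\Lambda(y)$ vanishes for all parameters, then $y=0$. Hence $\phi_{\Sigma,\xi}$ is a regular $C^\kappa$ spline with pattern $S$. It depends affinely on $\xi$, with rational coefficients if $\Sigma$ is rational.

\begin{proposition}\label{prop:red}
The spline $\phi_{\Sigma,\xi}$ is a PLS-generator if and only if $\xi$ is not stabilizable. In that case every nonseparable signal is determined by its modulus within $V(\phi_{\Sigma,\xi})$.
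\end{proposition}

\begin{pf}
See Section \ref{sec:pfred}.
\end{pf}

\subsection{Some lemmas for proving Theorem \ref{thm:univ}}

Let $\phi$ be regular. An \emph{equimodular pair} consists of $c,c'\in\ell^2(\Z)$ with $|f_c|=|f_{c'}|$. The window $n$ is \emph{active} for the pair if $c[n]c[n]^*\ne c'[n]c'[n]^*$. The first lemma removes nonseparability from the problem.

\begin{lemma}\label{lem:active}
(i) If an equimodular pair has no active window and $f_c$ is nonseparable, then $c'=\theta c$ with $|\theta|=1$.

(ii) $\phi$ fails to be a PLS-generator if and only if some equimodular pair that vanishes on the negative integers has an active window.
\end{lemma}

\begin{pf}
(i) We have $|c'_k|=|c_k|$ for all $k$, and the ratios $c'_k/c_k$ agree at adjacent sites of the support. Apply Proposition \ref{prop:basic}(i).

(ii) Necessity follows from (i). For sufficiency, replace the pair by $(c+\epsilon c',c'+\epsilon c)$ with $0<\epsilon<1$. This multiplies $cc^*-c'c'^*$ by $1-\epsilon^2$, so it preserves equimodularity and the active windows. For all but countably many $\epsilon$, the new sequences have the same support.

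Restrict both to a component of that support which meets an active window. Each window is then either unchanged or zero for both sequences. Shift the first site of the component to $0$. We obtain two nonseparable causal signals with the same modulus. They do not differ by a unimodular constant, since a window is active.
\end{pf}

For $a,b\in\C$ write $a\wedge b=\Im(\bar ab)$, and call $a,b$ \emph{parallel} if $a\wedge b=0$. With $S$ as in \eqref{eq:S}, consider the equations
\begin{align}
L(y)&=0,& v\wedge v^+&=0,\label{eq:E1}\\
(v-a_\sigma v^+)\wedge u_{\sigma,i}&=0,& u_{\sigma,i}\wedge u_{\sigma',i'}&=0\quad(\sigma\ne\sigma'),\label{eq:E2}
\end{align}
for all values of the indices. We call $y$ \emph{legal} if it satisfies them and has two nonparallel entries.

\begin{lemma}\label{lem:local}
Let $\phi=\phi_{\Sigma,\xi}$. If $y$ satisfies \eqref{eq:E1}--\eqref{eq:E2}, then $|F_y|=|F_{\bar y}|$. Conversely, if $|F_y|=|F_{y'}|$ and $yy^*\ne y'y'^*$, then $y$ is legal and $y'=\theta\bar y$ with $|\theta|=1$.
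\end{lemma}

\begin{pf}
Since the substitution is injective, $|F_y|=|F_{y'}|$ holds if and only if $|\Lambda(y)|=|\Lambda(y')|$ for all parameters. Put
\[
P=v+\sum_\sigma a_\sigma\rho_\sigma^{\top}u_\sigma,\qquad Q=v^++\sum_\sigma\rho_\sigma^{\top}u_\sigma .
\]
Then $\Lambda(y)=P+zQ+\lambda^{\top}L$, and
\begin{equation}\label{eq:diff}
|\Lambda(\bar y)|^2-|\Lambda(y)|^2=4\big(P+(\Re z)Q+(\Re\lambda)^{\top}L\big)\wedge\big((\Im z)Q+(\Im\lambda)^{\top}L\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:PQ}
P\wedge Q=v\wedge v^++\sum_{\sigma,i}\rho_{\sigma,i}\,(v-a_\sigma v^+)\wedge u_{\sigma,i}
+\sum_{\sigma<\sigma'}\sum_{i,i'}(a_\sigma-a_{\sigma'})\rho_{\sigma,i}\rho_{\sigma',i'}\,u_{\sigma,i}\wedge u_{\sigma',i'} .
\end{equation}
These identities prove the first claim.

For the converse, first take $z$ and $\lambda$ real. The real multiples of the resulting forms \eqref{eq:Lambda} contain a nonempty open set of real linear forms. Hence $\Re(yy^*)=\Re(y'y'^*)$. So the entries of $y$ and of $y'$, viewed as vectors in the plane, have the same Gram matrix. It follows that $y'=\theta y$ or $y'=\theta\bar y$ with $|\theta|=1$. Since $yy^*\ne y'y'^*$, the second case holds and $y$ has two nonparallel entries.

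Now \eqref{eq:diff} vanishes for all parameters. Comparing coefficients gives
\[
P\wedge Q=P\wedge L_i=Q\wedge L_i=L_{i'}\wedge L_i=0
\]
for all $\rho$, $i$ and $i'$. So $L_i$ is parallel to each of the coordinates $v,v^+,u_{\sigma,j},L_{i'}$, and therefore to each entry of $y$. This forces $L_i=0$. The other equations follow from \eqref{eq:PQ}, because the $a_\sigma$ are distinct.
\end{pf}

The next lemma matches legal windows with sequences of moves. It has to account for all shifts of the window, although only every $p$th shift represents a move.

\begin{lemma}\label{lem:code}
(i) If $\xi$ is stabilizable, then there is $c\in\ell^2(\Z)$, vanishing on the negative integers, with the following properties.
\begin{itemize}
\item It is purely imaginary on $p\Z$, real on $A+p\Z$ and zero elsewhere. Also $c_{r+m}=1$ and $c_p=\ii$.
\item If $p\mid n$, then $c[n]$ satisfies $L=0$ and, for each $\sigma$, either $u_\sigma=0$ or $v=a_\sigma v^+$.
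\item If $p\nmid n$, then the vector $c[n]$ is real or purely imaginary.
\end{itemize}

(ii) Let $c\in\ell^2(\Z)$, and let $\mathcal A$ be a nonempty set of windows on which $c$ is legal. Suppose that $\mathcal A$ contains every window that shares with a member of $\mathcal A$ two sites $k,l$ with $c_k\wedge c_l\ne0$. Then $\xi$ is stabilizable.
\end{lemma}

\begin{pf}
See Section \ref{sec:pfcode}.
\end{pf}

The last lemma describes sets of stabilizable vectors. Undecidability of stabilization for switched systems is known \cite{JM}. The device of embedding a counter machine in a dynamical system with a scaling coordinate is also known; see \cite{BBKPT}. We need control of an entire set of real initial vectors.

\begin{lemma}\label{lem:machine}
For every effective $G_\delta$ set $G\subset\R^d$ there are a rational switched system and a nonzero rational vector $\xi_0$ such that $(t,\xi_0)$ is stabilizable if and only if $t\notin G$.
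\end{lemma}

\begin{pf}
See Section \ref{sec:pfmachine}.
\end{pf}

\subsection{Proof of Proposition \ref{prop:red}}\label{sec:pfred}

Let $\xi$ be stabilizable, and take $c$ from Lemma \ref{lem:code}(i). If $p\mid n$, then $c[n]$ satisfies \eqref{eq:E1}--\eqref{eq:E2}. If $p\nmid n$, then $\overline{c[n]}=\pm c[n]$. By Lemma \ref{lem:local}, the pair $(c,\bar c)$ is equimodular. The window $0$ contains the entries $1$ and $\ii$, so it is active. By Lemma \ref{lem:active}(ii), $\phi_{\Sigma,\xi}$ is not a PLS-generator.

Conversely, let $(c,c')$ be any equimodular pair whose set $\mathcal A$ of active windows is nonempty. By Lemma \ref{lem:local}, $c$ is legal on each active window, and $c'_k\wedge c'_l=-c_k\wedge c_l$ for sites $k,l$ in it. If this number is nonzero, then every window containing $k$ and $l$ is active. Lemma \ref{lem:code}(ii) shows that $\xi$ is stabilizable.

Thus, if $\xi$ is not stabilizable, no equimodular pair has an active window. Lemma \ref{lem:active}(i) completes the proof. \hfill$\Box$

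\subsection{Proof of Theorem \ref{thm:univ}}\label{sec:pfuniv}

(i) For $n\in\Z$ and an integer $l\ge1$, let $E_{n,l}$ be the set of $t$ with $\|t\|\le l$ for which $\phi_t$ has an equimodular pair that vanishes on the negative integers and satisfies
\[
\|c\|^2+\|c'\|^2\le1,\qquad \|c[n]c[n]^*-c'[n]c'[n]^*\|_{\rm F}\ge1/l .
\]
By Lemma \ref{lem:active}(ii), the complement of the PLS-locus is $\bigcup_{n,l}E_{n,l}$.

For $N\ge|n|$, define $E_{n,l,N}$ in the same way, but use only the sites up to $N+s-1$ and the windows up to $N$. Equality of moduli in one window is a finite system of polynomial equations in $t$ and in the real and imaginary parts of $c,c'$. So $E_{n,l,N}$ is a projection of a compact semialgebraic set, and it is compact. The unit ball of $\ell^2$ is compact for coordinatewise convergence, which gives $E_{n,l}=\bigcap_NE_{n,l,N}$. Hence $E_{n,l}$ is closed and the locus is $G_\delta$.

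If the family is rational, Tarski's decision procedure for the first-order theory of the real field \cite{Tar} decides whether a rational ball misses $E_{n,l,N}$. This enumerates balls whose union is the complement of $E_{n,l}$, uniformly in $n$ and $l$. So the locus is effective.

(ii) We use a universal set, constructed in the standard way (cf.\ \cite{Mos}). Let $W_0,W_1,\ldots$ be the usual enumeration of the computably enumerable subsets of $\N^2$. Fix a computable bijection $\iota:\N^2\to\{1,2,\ldots\}$. Code an arbitrary $W\subset\N^2$ by the point
\[
\tau(W)=2\sum_{(N,i)\in W}3^{-\iota(N,i)}
\]
of the Cantor set. In the notation \eqref{eq:GW}, define subsets of $\R^{d+1}$ by
\[
C_{e,N}=(\R^d\setminus O_{W_e,N})\times\{-e-1\},\qquad
C_N=\{(t,\tau(W)):\ W\subset\N^2,\ t\notin O_{W,N}\}.
\]

Their complements are unions of rational balls that can be enumerated uniformly in $e$ and $N$. This is clear for $C_{e,N}$. A point $(t,\tau)$ lies outside $C_N$ exactly when $\tau$ is outside the Cantor set, or when, for some $i$, we have $t\in B_i$ and the ternary digit of $\tau$ in position $\iota(N,i)$ is $2$. On the Cantor set, the digit condition is membership in a computable finite union of rational open intervals.

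Hence the complement $U$ of the union of all the sets $C_{e,N}$ and $C_N$ is an effective $G_\delta$ set. Its section at $\tau(W)$ is $G_W$, and its section at $-e-1$ is $G_{W_e}$.

Apply Lemma \ref{lem:machine} to $U$, obtaining $\Sigma$ and $\xi_0$, and put $\phi_{t,\tau}=\phi_{\Sigma,(t,\tau,\xi_0)}$. This is a rational regular family. Proposition \ref{prop:red} shows that its PLS-locus is $U$, and it also gives the statement on noncausal signals. \hfill$\Box$

\subsection{An example: failure exactly on the Cantor set}

Take $m=q=2$, $N_1=N_2=I$, $\xi=(t,1)$, and
\[
M_1(a,b)=(a,\ b/3),\qquad M_2(a,b)=(a-2b/3,\ b/3).
\]
After $k$ moves the state is $(t-\sum_{j\le k}\epsilon_j3^{-j},\,3^{-k})$ with $\epsilon_j\in\{0,2\}$. So $\xi$ is stabilizable exactly when $t$ lies in the middle-third Cantor set. Here $r=7$ and $s=37$. Formula \eqref{eq:Lambda} thus gives an explicit line of splines supported in $[0,37]$ along which PLS fails exactly on the Cantor set.

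For every generator $\phi_{\Sigma,\xi}$ we have $\gcd S=1$ and $\psi_p/\psi_0=x+\ii x^3$. So none of them has linear phase. By Theorem \ref{thm:typ}, their typical signals can be recovered at random SD $3$ for all values of the parameters.

\section{Deterministic PLS of real-valued signals in real-generated SISs}\label{sec:real}

In this section generators and coefficients are real. Proposition \ref{prop:basic}(i) holds with the same proof. A real regular generator with $s$ nonzero pieces is a real GHC-generator in the sense of \cite{LS}. Hence random SD $2$ recovers each of its nonseparable causal signals with probability $1$ \cite[Theorem III.1]{LS}. Sampling on a grid behaves very differently.

\begin{theorem}\label{thm:real}
For $d\ge1$ and $\kappa\ge0$ there are integers $s$ and $K$ with the following property. For every $G_\delta$ set $G\subset\R^d$ there is a regular family $\varphi_t$ of real $C^\kappa$ splines, with pattern $\{0,\ldots,s-1\}$, such that the phaseless samples on $K^{-1}\Z$ determine all nonseparable causal real signals in $V(\varphi_t)$ up to sign if and only if $t\in G$. If $G$ is effective, the family can be taken rational.
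\end{theorem}

\begin{pf}
By the proof of Theorem \ref{thm:univ}(ii), it suffices to construct a generator, affine in $\xi$, for which recovery fails exactly when $\xi$ is stabilizable. Keep the notation of Section \ref{sec:constr}. In particular, $S$ and the windows still refer to \eqref{eq:S}. Let $\ell_1,\ldots,\ell_{K-1}$ be the following linear forms in $(y_0,\ldots,y_{s-1})$:
\begin{itemize}
\item[(a)] $y_j$, for $0\le j<s$;
\item[(b)] $y_0+y_j$, for $0<j<s$ with $j\notin\pm A+p\Z$;
\item[(c)] $v-a_\sigma v^++u_{\sigma,i}$, \ $v+L_i$ \ and \ $v^++L_i$, for all indices.
\end{itemize}
Choose rational polynomials $h_i$ divisible by $(x(1-x))^{\kappa+1}$, with $h_i(l/K)=\delta_{il}$ for $1\le l<K$. Define the pieces of the generator by $\sum_jy_j\psi_j=\sum_i\ell_i(y)h_i$. They are linearly independent by (a).

For real sequences $b,b'$ put $c=(b+b')/2+\ii(b-b')/2$. The signals $f_b$ and $f_{b'}$ have the same phaseless samples on the grid if and only if
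\begin{equation}\label{eq:axes}
\ell_i(c_n,\ldots,c_{n+s-1})\in\R\cup\ii\R\qquad\text{for all } i \text{ and } n .
\end{equation}

If $\xi$ is stabilizable, the sequence $c$ of Lemma \ref{lem:code}(i) satisfies \eqref{eq:axes}. Its first property handles (a) and (b), and the other two handle (c). The corresponding $b,b'$ have the same support, with $b'_{r+m}=b_{r+m}\ne0$ and $b'_p=-b_p\ne0$. Join two sites of the support when their distance is less than $s$. Restrict to the component containing $r+m$ and $p$, and shift its first site to $0$. This gives an ambiguous nonseparable causal signal.

Conversely, let \eqref{eq:axes} hold with $f_b$ nonseparable and $b'\ne\pm b$. By (a), each $c_k$ is real or purely imaginary, and $c$ has the same support as $b$. Both kinds of entries occur. By nonseparability there are sites $k,l$ with $|k-l|<s$ and $c_k\wedge c_l\ne0$.

By (b), every such pair can be ordered so that $k-l\in A+p\Z$. Since $s\le6r$, this difference lies in $A$, in $A-p$, or in $\{p+r,\ldots,s-1\}$. In each case $k$ and $l$ lie in a common window. So the set $\mathcal A$ of windows containing two nonparallel entries of $c$ is nonempty.

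Consider a window in $\mathcal A$. By (b), $v$ and $v^+$ are parallel, and the remaining entries are parallel to one another. So $v,v^+$ lie on one coordinate axis and are not both zero, while the remaining entries lie on the other axis. Now (c) gives $L=0$ and $(v-a_\sigma v^+)u_{\sigma,i}=0$. Hence $c$ is legal on $\mathcal A$. Lemma \ref{lem:code}(ii) shows that $\xi$ is stabilizable.
\end{pf}

\section{Conclusion}\label{sec:con}

Among regular generators whose typical causal signals are nonseparable, those of linear phase are the only ones for which these signals cannot be recovered. Random SD $3$ suffices for all the others (Theorem \ref{thm:typ}). When every nonseparable causal signal must be recovered, the PLS-loci of regular families are exactly the $G_\delta$ sets (Theorem \ref{thm:univ}), and no algorithm recognizes PLS-generators (Corollary \ref{cor:undec}). The same sets occur for real signals sampled on a uniform grid (Theorem \ref{thm:real}).

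The complex splines of Section \ref{sec:all} have high degree and gaps in their supports. We do not know whether PLS-generators can be recognized among splines with pattern $\{0,\ldots,s-1\}$. All our results concern exact data; stability under noise is not addressed.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:code}}\label{sec:pfcode}

(i) Let $\xi=w_1\to w_2\to\cdots$ be square-summable, with $w_k=N_{\sigma_k}u^{(k)}$ and $w_{k+1}=M_{\sigma_k}u^{(k)}$. These relations also hold for $k=0$ if we put $w_0=0$, $\sigma_0=0$ and $u^{(0)}=1$. Let $\gamma_0=0$, $\gamma_1=1$, and $\gamma_{k+1}=\gamma_k/a_{\sigma_k}$ for $k\ge1$.

For $k\ge0$ put $c_{kp}=\ii\gamma_k$. On $kp+A$ place $w_k$ in the block $w$, place $u^{(k)}$ in the block $u_{\sigma_k}$, and fill the other blocks with zeros. Set all remaining entries of $c$ to zero. For $\sigma\ge1$ the matrix $N_\sigma$ is injective and $a_\sigma\ge2$, so $c\in\ell^2$. The first two properties hold by construction; note that $c[kp]=0$ for $k<0$.

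Let $p\nmid n$. If $n+S$ contains no multiple of $p$, then $c[n]$ is real. Otherwise $n\equiv-a\pmod p$ for some $a\in A$. The residues of $n+S$ then lie in $\{-a\}\cup\{1-r,\ldots,r-1\}$. Since $p=4r$, this set misses $A+p\Z$. So $c[n]$ is purely imaginary.

(ii) We first show that $(v,v^+)\ne(0,0)$ in every window of $\mathcal A$. Otherwise, since $L=0$, two entries of $(u_0,\ldots,u_q)$ are nonparallel. By \eqref{eq:E2} they lie in the same block $u_\sigma$, and $\sigma\ge1$ because $m_0=1$. Their distance is less than $m_\sigma$. Shift the window so that the earlier of the two sites occupies the last place of the block $u_{\sigma-1}$. The later one then lies in the block $u_\sigma$. The shifted window belongs to $\mathcal A$ and violates \eqref{eq:E2}, a contradiction.

Now take a window $n\in\mathcal A$. By \eqref{eq:E1} there is a unimodular $\eta$ with $v,v^+\in\R\eta$. Let $\pi$ be the real-linear map $a\mapsto\eta\wedge a$, applied entrywise. The window has two nonparallel entries and $L=0$, so $\pi u_\sigma\ne0$ for some $\sigma$. For any such $\sigma$, \eqref{eq:E2} gives $v=a_\sigma v^+$. It follows that $v^+\ne0$ and that $\sigma$ is unique. We call it the symbol of the window. Applying $\pi$ to $L=0$ gives
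\begin{equation}\label{eq:move}
\pi w=N_\sigma\pi u_\sigma,\qquad \pi w^+=M_\sigma\pi u_\sigma .
\end{equation}

Suppose that $\sigma\ge1$. Then $|c_n|\ge2|c_{n+p}|>0$ and $\pi w\ne0$. So $v$ is nonparallel to an entry of $w$. Both sites lie in the window $n-p$, which therefore belongs to $\mathcal A$ and admits the same $\eta$. Since $c$ is bounded, this step cannot be repeated forever. We reach a window of $\mathcal A$ with symbol $0$. There $\pi w^+=\mu\xi$ for a real $\mu\ne0$.

From that window we go forwards. If $n\in\mathcal A$ has $\pi w^+\ne0$, then $v^+$ is nonparallel to an entry of $w^+$. So $n+p\in\mathcal A$, with the same $\eta$. The first entry of this new window is nonzero, so its symbol is at least $1$. By \eqref{eq:move}, the successive vectors $\mu^{-1}\pi w^+$ form a sequence of moves starting at $\xi$.

If this sequence reaches $0$, continue it by zeros. Otherwise it is infinite, and it is square-summable because $c$ is. In both cases $\xi$ is stabilizable. \hfill$\Box$

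\subsection{Proof of Lemma \ref{lem:machine}}\label{sec:pfmachine}

Write $G=G_W$ with $W$ computably enumerable. We build a machine that guesses an index $N$ and the binary digits of $t$, and that stops if it finds $t\in O_{W,N}$.

\emph{The program.} We use the fact that every computable function is computed by a finite program with finitely many registers, using increments, decrements and zero tests \cite{Min}. Our registers hold integers, and a branch instruction tests the sign of a register. There are three read-only registers $N$, $n$ and $X\in\Z^d$, and one instruction that copies them simultaneously into working registers.

The program repeats the following terminating test. It copies $(N,n,X)$ and runs the enumeration of $W$ for $n$ steps, using the copied values. It halts if it finds a pair $(N,i)\in W$ such that $B_i$ contains the cube $2^{-n}(X+[0,1]^d)$. Otherwise it clears its working registers and starts again.

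\emph{The machine.} All registers start at zero. The machine runs the program nondeterministically, as follows.
\begin{itemize}
\item In an initial phase it may repeatedly apply $N\mapsto N+1$ or $X\mapsto X\pm e_i$, where the $e_i$ are the unit vectors. At any time it may leave this phase and start the program.
\item Before each instruction it performs a \emph{tick}: $n\mapsto n+1$ and $X\mapsto2X+\epsilon$, with a free choice of $\epsilon\in\{0,1\}^d$.
\item The branch $R=0$ is one transition, subject to that equation. For a branch $\pm R>0$, the machine sets an auxiliary register $Y$ to $1$ and repeatedly applies $Y\mapsto2Y$ or $Y\mapsto2Y+1$. It may exit to that branch, resetting $Y$ to $0$, only when $R=\pm Y$.
\item The halting state has no transition.
\end{itemize}
Store the control state in one more register, and let $\mathbf R$ be the vector of all registers. There are finitely many transitions. Each is an integer affine map of $\mathbf R$, permitted when certain integer affine equations hold.

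\emph{The switched system.} Represent a configuration by the vector
\[
(\delta,\ g,\ h,\ h\mathbf R),\qquad \delta=t-2^{-n}X,\quad g=2^{-n},\quad h=4^{-n}.
\]
Affine maps and equations in $\mathbf R$ become linear maps and equations in $(h,h\mathbf R)$. At a tick these coordinates are also multiplied by $1/4$, and $(\delta,g)$ becomes $(\delta-g\epsilon/2,\,g/2)$. The transition $X\mapsto X\pm e_i$ changes $\delta$ to $\delta\mp ge_i$. All other transitions fix $(\delta,g)$.

Thus each transition is a rational linear map on a nonzero rational subspace. These maps form the switched system, and we put $\xi_0=(1,1,\mathbf 0)$. Since $h$ never vanishes, the sequences of moves from $(t,\xi_0)$ are exactly the runs of the machine.

\emph{If $t\notin G$, then $(t,\xi_0)$ is stabilizable.} Choose $N$ with $t\notin O_{W,N}$. After the initial phase keep $X=\lfloor2^nt\rfloor$, and guess all branches correctly. Every tested cube contains $t$, so the program never halts.

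An instruction changes a working register by one or copies $(N,n,X)$. Hence all registers are $O(2^n)$ after $n$ ticks. A branch builds $|R|$ in binary, so there are $O(n+1)$ moves before the next tick. During these moves the state vector has norm $O(2^{-n})$. The run is therefore square-summable.

\emph{If $(t,\xi_0)$ is stabilizable, then $t\notin G$.} Along a square-summable run $h\to0$, so there are infinitely many ticks. Hence the initial phase ends with some value of $N$, every branch is completed, and the program never halts. A completed branch is necessarily the correct one. So the test is carried out correctly infinitely often, with $n\to\infty$.

Also $\delta\to0$, so the tested cubes shrink to $t$. If $t\in B_i$ for some $(N,i)\in W$, a late test would halt the program. Therefore $t\notin O_{W,N}$, and $t\notin G$. \hfill$\Box$

\end{document}
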